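# OPTIMAL SIMULATED ANNEALING WITH REHEATING: EVERY STRETCHED-EXPONENTIAL EXPONENT UP TO 1/2 OCCURS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study simulated annealing on a finite connected landscape with symmetric neighborhoods and positive depth. Let $\delta(N)$ be the least probability, for the worst initial state, that the state at time $N$ is not a global minimizer. The minimum is over deterministic schedules, which may depend on the landscape and on $N$. Schedules satisfying the almost monotonicity assumption of Connors and Kumar, with a fixed constant, cannot do better than a power of $N$. We ask how much is gained by dropping that assumption.

Every such landscape satisfies $\delta(N)\ge\exp(-C\sqrt N)$, and we give a necessary and sufficient combinatorial condition for this order to be attained. For *every real* $\alpha\in(0,1/2]$ we construct a landscape with $\delta(N)=\exp(-\Theta(N^\alpha))$. All $\alpha<1/3$ arise on one fixed graph, by varying the common cost of two states. The rates $\exp(-\Theta((\log N)^k))$, $k=2,3,\dots$, also occur.

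## 1 INTRODUCTION

A *landscape* consists of a set $X$ of $n$ states, a cost $W:X\to\mathbb R$, and a stochastic proposal matrix $(c_{ij})$. We assume that $c_{ij}>0$ exactly when $c_{ji}>0$, and that the resulting graph is connected. For $\epsilon\in[0,1]$, let $P_\epsilon$ be the stochastic matrix with

$$P_\epsilon(i,j)=c_{ij}\,\epsilon^{[W_j-W_i]^+},\qquad j\ne i, \tag{1}$$

where $0^0=1$. Under a deterministic schedule $\{\epsilon(t)\}$, the annealing chain moves from $x(t)$ to $x(t+1)$ according to $P_{\epsilon(t)}$.

Let $M$ be the set of global minimizers. The *depth* $d^*$ is the least $d$ such that each state $i$ is joined to $M$ by a path whose costs never exceed $W_i+d$. When $d^*=0$, pure descent fails with exponentially small probability. We assume from now on that $d^*>0$.

Connors and Kumar [1] prove their order balance equations for *almost monotone* schedules, those for which some constant $\Gamma\ge1$ satisfies

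$$\epsilon(s)\le\Gamma\epsilon(t)\qquad\text{whenever } s\ge t. \tag{A1}$$

From these equations they derive the cooling condition $\sum_t\epsilon(t)^{d^*}=\infty$, and they indicate power-law rates for the state probabilities [1, Remark 4.8]. To measure how far these rates can be improved without (A1), put

$$\delta(N):=\min_{\epsilon(0),\dots,\epsilon(N-1)}\ \max_{i\in X}\ P\big(x(N)\notin M\mid x(0)=i\big),\qquad \Lambda(N):=\log\frac1{\delta(N)}. \tag{2}$$

This criterion concerns the current state; the best state visited is not stored. Since $M$ is closed under $P_0$, the function $\delta$ is nonincreasing.

Unlike [1], we permit $\epsilon(t)=0$ and $c_{ii}>0$. Neither affects the possible rates. By continuity, (2) is also the infimum over positive schedules. Self-proposals can be removed by passing to $X\times\{0,1\}$ and letting each self-proposal flip the second coordinate.

Theorem 2.6 shows that the failure probability under (A1) is at least $c(N\Gamma)^{-C}$, and that for unrestricted schedules $\Lambda(N)\le C\sqrt N$. Theorem 3.4 identifies the landscapes with $\Lambda(N)\asymp\sqrt N$, where $\asymp$ means equality up to constant factors for large $N$. All other landscapes have $\Lambda(N)=o(\sqrt N)$. The condition involves only the graph, the set $M$, and the *signs* of the cost differences along edges.

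Our main result is Theorem 5.6. For $\alpha>0$, a landscape with $\Lambda(N)\asymp N^\alpha$ exists if and only if $\alpha\le1/2$. There are also landscapes with $\Lambda(N)\asymp(\log N)^k$ for each integer $k\ge2$. All these examples have symmetric proposals, a unique minimizer, and the same depth $d^*=4$. Their lower bounds hold against every deterministic schedule.

### Historical Background

Hajek [2] found the exact convergence condition for monotone cooling, and Tsitsiklis [3] treated general chains with rare transitions. The closest result on rates is due to Catoni [4], with an extension by Trouvé [5]. It says that the minimum in (2) over *nonincreasing* schedules is $N^{-1/D+o(1)}$, where $D$ is the difficulty of the landscape. Every landscape constructed for Theorem 5.6 has $D=4$.

It is known that reheating can help. Hajek and Sasaki [6] gave instances on which no monotone schedule is optimal. Möbius et al. [7] alternated brief heating with quenching in a heuristic. Bapat and Jordan [8] analyzed bang-bang annealing as a function of problem size. The physical mechanism we use is that of a temperature ratchet; see Reimann [9]. These works do not determine the possible orders of (2) on a fixed landscape.

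Two ideas in Section 5 are adapted from automata theory. The repeated race between two rare events goes back to Freivalds [10], and was used by Gimbert and Oualhadj [11]; see also Fijalkow [12] on convergence speeds. Simon [13] used nested constructions to obtain growth rates $N^{1/k}$ for distance automata.

## 2 REDUCTION OF AN ARBITRARY SCHEDULE TO SHORT BURSTS

The letters $c,C$ denote positive constants that do not depend on $N$ or on the schedule. Let $c_0$ be the least $c_{ij}$ over edges, let $v$ be the least positive cost difference across an edge, and let $V:=\max W-\min W$. A step is *uphill* if it strictly increases the cost.

A *well* is a closed communicating class of $P_0$. The cost is constant on a well, and every edge leaving it is uphill. Let $Q$ be the set of wells, and $Q^*$ the set of those contained in $M$. Then $M$ is the union of the wells in $Q^*$, and $Q^*\ne Q$ because $d^*>0$.

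Each well has an outgoing edge. Rejection of that edge makes the well aperiodic under $P_0$. Hence, for some $\lambda>0$,

$$\|P_0^j-E\|\le Ce^{-\lambda j},\qquad E=J\Sigma. \tag{3}$$

Here the norm is the maximal absolute row sum, $J(i,q)$ is the probability of absorption in $q$ from $i$, and row $q$ of $\Sigma$ is the stationary law of $P_0$ on $q$.

For a finite string $U=(\epsilon_1,\dots,\epsilon_m)$, set

$$P_U:=P_{\epsilon_1}\cdots P_{\epsilon_m},\qquad \Pi_U:=\Sigma P_UJ .$$

Thus $\Pi_U$ describes the effect on the wells of $U$ followed by a complete quench. For a stochastic matrix $\Pi$ on $Q$, write $\operatorname{err}(\Pi):=\max_q\Pi(q,Q\setminus Q^*)$.

**Lemma 2.1.** *(From strings to schedules.) If $U_1,\dots,U_B$ have length at most $m$, then for every integer $L\ge1$,*

$$\delta\big((B+1)(L+m)\big)\le \operatorname{err}(\Pi_{U_1}\cdots\Pi_{U_B})+C(B+1)e^{-\lambda L}.$$

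**Proof:** Place $L$ zeros before, between, and after the strings. Then use (3) to replace each of the $B+1$ factors $P_0^L$ by $J\Sigma$. ∎

The converse requires lower bounds on transition probabilities.

**Definition 2.2.** A *pulse* is a positive entry of a string. The *pattern* of the string records which entries are pulses, and is understood to continue with zeros. A walk in the graph *fits* a pattern if its edges can be assigned strictly increasing times, with every uphill edge assigned the time of a pulse. We write $q\to_\omega q'$ if some walk from a state of the well $q$ to a state of the well $q'$ fits $\omega$.

**Lemma 2.3.** *(Steering into a well.) Let $U$ have $k$ pulses, each at least $\theta\in(0,1]$. Suppose that a walk from $i$ to the well $q$ has $u$ uphill edges and fits the pattern of $U$ within $\tau$ steps. Then*

$$(P_UJ)(i,q)\ge c_0^{\tau+k}\theta^{uV}.$$

**Proof:** Assign each edge in turn the earliest permissible time. The walk still finishes within $\tau$ steps. It now waits only when $\epsilon=0$ and its next edge is uphill, so each wait has probability at least $c_0$. Each non-uphill step has probability at least $c_0$, and each uphill step has probability at least $c_0\theta^V$.

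After arrival, the chain can leave $q$ only at a pulse, along an uphill edge. Require it to return along that edge at the next step whenever this happens. This imposes a condition at no more than $k$ times, each with conditional probability at least $c_0$. ∎

Let $U$ be as in the lemma, with length $m$ and pattern $\omega$. The trivial walk gives

$$\Pi_U(q,q)\ge c_0^k. \tag{4}$$

If $\Pi_U(q,q')>0$, then $q\to_\omega q'$. Conversely, given a fitting walk, we may erase loops from its part after time $m$. Therefore

$$q\to_\omega q'\quad\Longrightarrow\quad \Pi_U(q,q')\ge c\,c_0^{m+n+k}\theta^{kV}, \tag{5}$$

where $c$ is the least positive entry of $\Sigma$.

**Definition 2.4.** An integer $r\ge2$ is a *scrambling number* if there is a set $Y\subseteq X$ with the following properties.

(a) For some initial state, $P(x(t)\in Y)$ is bounded away from zero over all $t$ and all schedules.

(b) Each state of $Y$ is joined to each well by a path whose uphill edges are among its first $r$ edges.

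The choice $Y=X$ shows that $n$ is always a scrambling number.

**Lemma 2.5.** *(From schedules to strings.) Let $r$ be a scrambling number. There is a constant $C_1$ such that, for large $N$ and every integer $L\in[C_1\log N,N]$, there are strings $U_1,\dots,U_B$ satisfying:*

*(i) $B\le C_1N/L$, and each string has fewer than $r$ pulses;*

*(ii) every positive entry of each $\Pi_{U_b}$ is at least $N^{-C_1}$;*

*(iii) $\operatorname{err}(\Pi_{U_1}\cdots\Pi_{U_B})\le e^{C_1L}\delta(N)$.*

**Proof:** Take a schedule attaining $\delta(N)$, and put $\theta:=(2N)^{-1/v}$. From (1),

$$P_\epsilon\ge(1-\epsilon^v)P_0\qquad\text{entrywise}. \tag{6}$$

Replace every entry below $\theta$ by zero. Since $(1-1/(2N))^N\ge1/2$, the modified schedule fails with probability at most $2\delta(N)$ from every initial state.

By (3), there is an integer $\ell=O(\log N)$ such that

$$P_0^j\ge\Big(1-\frac1{2N}\Big)E\qquad\text{entrywise, for all } j\ge\ell. \tag{7}$$

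We may assume $L\ge r\ell$. Divide the modified schedule into *bursts*, each beginning and ending with a pulse, by cutting at every run of at least $\ell$ zeros. Call $r$ consecutive pulses *crowded* if the first and last are at most $L$ steps apart. Any $r$ consecutive pulses within one burst are crowded.

Suppose first that a crowded tuple exists, and let $t_1<\dots<t_r$ be the last one. Let $t'$ be the last pulse of the burst containing $t_r$. There are fewer than $r$ pulses in $[t_r,t']$, since otherwise there would be a later crowded tuple. Hence there are fewer than $2r$ pulses in $[t_1,t']$.

Let $U_0$ be the schedule through time $t'$, let $i$ be the initial state in Definition 2.4(a), and put $\nu:=(P_{U_0}J)(i,\cdot)$. A path as in Definition 2.4(b) fits the part of $U_0$ beginning at $t_1$: use the times $t_1,\dots,t_r$ for its first edges, and consecutive times afterwards. Conditioning on $x(t_1)\in Y$ and applying Lemma 2.3 gives

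$$\nu(q)\ge c\,c_0^{L+n+1+2r}\theta^{rV}\ge e^{-CL}\qquad\text{for every } q\in Q. \tag{8}$$

Let $U_1,\dots,U_B$ be the bursts after $t'$.

If there is no crowded tuple, let $U_1,\dots,U_B$ be all the bursts, and let $\nu$ be uniform on $Q$. Start the chain with law $\nu\Sigma$, which the initial zeros preserve. Again $\nu(q)\ge e^{-CL}$.

In either case, apply (7) to the runs separating the retained pieces, at a total cost of a factor of two. Then append a complete quench, which cannot increase the failure probability. We obtain

$$(\nu\Pi_{U_1}\cdots\Pi_{U_B})(Q\setminus Q^*)\le4\delta(N).$$

The lower bound on $\nu$ now proves (iii).

The strings $U_1,\dots,U_B$ together contain no crowded tuple. Hence each has fewer than $r$ pulses, and $B\le r\lceil N/L\rceil$. This proves (i). Each has length at most $r\ell$, so (5) proves (ii). ∎

**Theorem 2.6.** *(Lower bounds with and without almost monotonicity.) On every landscape with $d^*>0$:*

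*(i) $\delta(N)\ge\exp(-C\sqrt N)$;*

*(ii) a schedule satisfying (A1) fails at time $N$, from some initial state, with probability at least $c(N\Gamma)^{-C}$.*

**Proof:** For (i), apply Lemma 2.5 with $r=n$ and $L=\lceil\sqrt N\rceil$. Applying (4) at a well outside $Q^*$ gives $c_0^{nB}\le e^{C_1L}\delta(N)$, where $B=O(\sqrt N)$.

For (ii), keep $\theta=(2N)^{-1/v}$, and let $t'<N$ be the last time with $\epsilon(t')\ge\theta$. Put $t'=-1$ if there is none. By (6), we may replace all later entries by zero at a cost of a factor of two. Fix $q\notin Q^*$.

If $t'<n$, start in $q$. By Lemma 2.3, the chain is absorbed there with probability at least $c_0^n$. Otherwise, (A1) shows that the $n$ entries ending at $t'$ are at least $\theta/\Gamma$. Every path fits these $n$ pulses, so absorption in $q$ has probability at least $c_0^{2n}(\theta/\Gamma)^{nV}$. In both cases, absorption in $q$ implies $x(N)\notin M$. ∎

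## 3 NECESSARY AND SUFFICIENT CONDITION FOR ATTAINING THE SQUARE ROOT RATE

A set $S\subseteq Q$ is *closed under* $\omega$ if $q\in S$ and $q\to_\omega q'$ imply $q'\in S$.

**Definition 3.1.** Let $T\subseteq S\subseteq Q$. We say that $S$ *drains into* $T$ if every $q\in S\setminus T$ admits a chain

$$q\to_{\omega_1}q_1\to_{\omega_2}\cdots\to_{\omega_k}q_k\in T$$

such that both $S$ and $T$ are closed under every $\omega_i$. The landscape is *drainable* if there is a sequence $Q=S_0,S_1,\dots,S_m=Q^*$ in which each $S_{i-1}$ either is contained in $S_i$ or drains into $S_i$.

**Lemma 3.2.** *(Sufficiency.) On a drainable landscape, $\Lambda(N)\ge c\sqrt N$ for large $N$.*

**Proof:** Realize each pattern with pulses of a fixed positive size. For a draining step from $S$ to $T$, choose one chain for each $q\in S\setminus T$. Let $\Pi$ be the product of the matrices of their patterns, listed chain after chain.

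Both $S$ and $T$ are closed under $\Pi$. By (4) and (5), there is $p>0$ with $\Pi(q,T)\ge p$ for all $q\in S$. Thus $\Pi^K(q,T)\ge1-(1-p)^K$ on $S$.

Concatenating over the draining steps gives $O(K)$ strings of bounded length, with error at most $Ce^{-cK}$. Lemma 2.1, with $L=K$, yields $\delta(CK^2)\le e^{-cK}$ for large $K$. ∎

**Lemma 3.3.** *(Necessity.) If $\limsup_N\Lambda(N)/\sqrt N>0$, the landscape is drainable.*

**Proof:** Choose $\kappa>0$ and a sequence of values of $N$ for which $\Lambda(N)\ge2K$, where $K:=\kappa\sqrt N$. Apply Lemma 2.5 with $r=n$ and $L=\lfloor K/C_1\rfloor$. It gives $B=O(K)$ matrices $\Pi_b:=\Pi_{U_b}$ whose product has error at most $e^{-K}$.

Let $\nu_0$ be uniform on $Q$, and define

$$\nu_b:=\nu_{b-1}\Pi_b,\qquad y^b_q:=-\frac1K\log\nu_b(q)\ge0.$$

Then $y^0_q=o(1)$, and $y_q^B\ge1$ for $q\notin Q^*$. By (4) and Lemma 2.5(ii),

$$y_q^b\le y_q^{b-1}+C/K, \tag{9}$$

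$$\Pi_b(q,q')>0\quad\Longrightarrow\quad y_{q'}^b\le y_q^{b-1}+o(1), \tag{10}$$

uniformly in $b$.

The coordinates are nonnegative, and (9) bounds their total increase. Hence the polygon through $y^0,\dots,y^B$ has bounded length. Parametrize it at constant speed on $[0,1]$. Along a subsequence, the polygons converge uniformly to a Lipschitz curve $y$, with $y(0)=0$ and $y_q(1)\ge1$ for $q\notin Q^*$.

Let $Z\subset[0,1]$ consist of the endpoints, the points where some coordinate is not differentiable, and the points where two coordinates agree but their derivatives differ. Points of the last kind are isolated zeros of a difference of coordinates, so $Z$ is null. A Lipschitz function maps both null sets and its critical set to null sets. We can therefore choose

$$z\in(0,1)\setminus\bigcup_q y_q\big(Z\cup\{y_q'=0\}\big).$$

Whenever some coordinates equal $z$, they have a common nonzero derivative. Such times form a closed discrete set, so there are finitely many.

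The set $\{q:y_q(s)<z\}$ starts at $Q$, ends inside $Q^*$, and changes only at these times. Fix such a time $s$, and put

$$T:=\{q:y_q(s)<z\},\qquad D:=\{q:y_q(s)=z\},\qquad S:=T\cup D.$$

If the common derivative is negative, the set grows from $T$ to $S$, as Definition 3.1 permits. If it is positive, the set shrinks from $S$ to $T$. It remains to show that $S$ then drains into $T$.

Choose $\zeta,\eta>0$ and $s^-<s<s^+$ such that, throughout $[s^-,s^+]$,

$$y_q<z-2\zeta\ \ (q\in T),\qquad |y_q-z|<\zeta\ \ (q\in D),\qquad y_q>z+2\zeta\ \ (q\notin S), \tag{11}$$

and such that $y_q(s^-)<z-2\eta$ and $y_q(s^+)>z+2\eta$ for $q\in D$. For large $N$, the polygons satisfy the same inequalities.

By (9), the interval $[s^-,s^+]$ is not contained in one segment of the polygon. Let $b^-$ and $b^+$ index the first and last vertices in it. Again by (9),

$$y_q^{b^-}<z-\eta,\qquad y_q^{b^+}>z+\eta\qquad(q\in D). \tag{12}$$

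By (5), (10), and (11), both $S$ and $T$ are closed under the patterns of the strings $U_b$ with $b^-<b\le b^+$.

Suppose that some $q\in D$ has no chain to $T$ using these patterns. Then all the mass at $q$ at index $b^-$ is still in $D$ at index $b^+$. By (12),

$$e^{-K(z-\eta)}\le\nu_{b^-}(q)\le\nu_{b^+}(D)\le ne^{-K(z+\eta)},$$

which is false for large $K$. Hence $S$ drains into $T$. ∎

Together with Theorem 2.6, these lemmas prove the criterion.

**Theorem 3.4.** *(Attainment of the square root rate.) Let $d^*>0$. If the landscape is drainable, then $\Lambda(N)\asymp\sqrt N$. Otherwise, $\Lambda(N)=o(\sqrt N)$.*

Drainability can be decided by a finite search. The proof of Lemma 3.3 uses only patterns with fewer than $n$ pulses. By loop erasure, shortening a long run of zeros to length $n$ does not change $\to_\omega$.

**Example 3.5.** Take a path of four states with successive costs $1,3,2,0$. Its wells are the endpoints. One pulse can carry the chain from the left well to the right well, whereas the reverse passage needs two. The landscape is therefore drainable, and $\delta(N)=\exp(-\Theta(\sqrt N))$.

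The path with costs $1,3,0$ has the same depth. There, any pattern containing a pulse permits both passages, so it is not drainable.

## 4 SWITCHED MARKOV CHAINS INSIDE AN ANNEALING LANDSCAPE

We next show that the spacing of three pulses can select one of several chains whose transition probabilities are powers of a parameter, as in the general model of [1]. Lemma 2.5 will ensure that no other use of the landscape is faster.

**Definition 4.1.** A *system* consists of a finite set $Q$ with $|Q|\ge2$, a goal $g\in Q$, an initial law $\mu$, and finitely many *moves*. A move $a$ has a stochastic matrix $F_a$ and exponents $v_a(q)\ge1$. All entries of $\mu$ and $F_a$ lie in $\{0,\tfrac12,1\}$. For $p\in(0,1]$ and $x\in[0,1]$, put

$$A_{a,p}(x):=I+\frac p2\operatorname{diag}\big(x^{v_a(q)}\big)(F_a-I). \tag{13}$$

A *word* $w$ is a finite sequence of pairs $(a,x)$. Let $e_p(w)$ be the probability of not ending at $g$ when the matrices (13) are applied in turn to $\mu$. Define

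$$G_p(B):=\max_{|w|\le B}\log\frac1{e_p(w)}.$$

The system has *gain* $\phi$ if $G_p(B)\asymp\phi(B)$ for every fixed $p\in(0,1]$.

Since $A_{a,p}(x)=(1-p)I+pA_{a,1}(x)$ and the error is affine in each factor, we have $G_p\le G_1$.

Call a move *plain* if all its exponents are one. Its matrices are then convex combinations of $I$ and $F_a$. If in addition $F_a^2=F_a$, then

$$A_{a,p}(1)^L=(1-\beta)F_a+\beta I,\qquad\beta=(1-p/2)^L. \tag{14}$$

To build the landscape of a system, first add a plain *reset* move whose matrix has every row equal to $\mu$. Number all the moves $1,\dots,m$. For each $q\in Q$, create a *bottom*, also called $q$, of cost $0$ if $q=g$ and of cost $1$ otherwise. Attach the following states, with heights measured above that bottom.

(i) A *stair* $q,q^1,q^2,q^3$, which is a path with heights $0,1,2,3$.

(ii) For each move $a$, a *ramp*. This is a path from $q$ through $a$ states of height $1$, and then through $m+1-a$ states of height $4$. Its last state is *gate $a$*.

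(iii) For each move $a$, two *peaks* of height $4+v_a(q)$, both adjacent to gate $a$. Row $q$ of $F_a$ is the average of point masses at two states $q'$ and $q''$, possibly equal. Join one peak to $(q')^3$ and the other to $(q'')^3$.

Finally, join every $q^3$ to a single *hub* of cost $5$. Let $\Delta$ be twice the maximal degree. Set $c_{ij}=1/\Delta$ on every edge, and give the remaining probability to $c_{ii}$.

The wells are exactly the bottoms, and $M=\{g\}$. Every passage between bottoms uses a state of cost at least $5$, and the hub attains this value. Hence $d^*=4$.

Moreover, $4$ is a scrambling number, with $Y$ the set of bottoms. For condition (a) of Definition 2.4, start at a bottom. Every state has a path of fewer than $n$ non-uphill edges to a bottom, and $c_{ii}\ge1/2$. Conditioning on the state at time $\max(t-n,0)$ gives $P(x(t)\in Y)\ge\Delta^{-n}$. For condition (b), climb a stair to the hub and descend another.

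**Lemma 4.2.** *(Effect of a burst.) In this landscape:*

*(i) if $U$ has at most three pulses, then $\Pi_U$ is a convex combination of $I$ and matrices $A_{a,1}(x)$;*

*(ii) the string $U=(1,0^{a-1},1,0^{m-a},x)$, where $0^j$ denotes $j$ zeros, gives $\Pi_U=A_{a,p}(x)$ with $p=2\Delta^{-m-2}$.*

**Proof:** Start at $q$, and call the union of its stair and ramps its *basin*. Leaving the basin through $q^3$ takes four uphill steps. Leaving through a gate takes three. Thus $\Pi_U=I$ if there are at most two pulses. If there are three, the chain can leave only from a gate, at the third pulse. Let $x$ be the size of that pulse.

Let $\chi_a$ be the probability of being at gate $a$ just before the third pulse. Before then, the chain cannot reach $q^3$, and it cannot be at a gate when a pulse is applied. The remaining transition probabilities are identical in all basins. Hence $\chi_a$ does not depend on $q$.

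From gate $a$, each peak is entered with probability $x^{v_a(q)}/\Delta$. During the quench, the chain leaves a peak toward each of its two neighbors with probability $1/2$. Consequently,

$$\Pi_U=I+\sum_a\frac{2\chi_a}{\Delta}\big(A_{a,1}(x)-I\big). \tag{15}$$

Since $\sum_a2\chi_a/\Delta\le1$, this proves (i).

For (ii), reaching gate $a'$ in time requires $a'-1\le a-1$ and $m-a'\le m-a$. Thus $a'=a$. All $m+1$ steps to this gate are forced, so $\chi_a=\Delta^{-m-1}$. ∎

**Theorem 4.3.** *(Transfer of rates.) If a system has gain $B^\gamma$, with $0<\gamma\le1$, its landscape has $\Lambda(N)\asymp N^{\gamma/(1+\gamma)}$. If it has gain $(\log B)^k$, with $k\ge2$, its landscape has $\Lambda(N)\asymp(\log N)^k$.*

**Proof:** Apply Lemma 2.5 with $r=4$, and expand the resulting product by Lemma 4.2(i). Expand each reset further into the identity and an exact reset. In each term, only the moves after the last exact reset matter. Starting from $\mu$, each term therefore has error at least $e^{-G_1(B)}$. Thus

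$$\Lambda(N)\le C_1L+G_1(C_1N/L),\qquad C_1\log N\le L\le N. \tag{16}$$

In the other direction, use Lemma 4.2(ii) to perform $L$ resets with $x=1$, followed by a word attaining $G_p(B)$. By (14) and Lemma 2.1,

$$\delta\big(C(B+L)L\big)\le e^{-G_p(B)}+C(B+L)e^{-cL}. \tag{17}$$

For gain $B^\gamma$, put $\alpha=\gamma/(1+\gamma)$, so that $\alpha\le1-\alpha$ and $(1-\alpha)\gamma=\alpha$. Take $L\asymp N^\alpha$ in (16). In (17), take $L$ and $B$ to be sufficiently small constant multiples of $N^\alpha$ and $N^{1-\alpha}$, rounded down.

For gain $(\log B)^k$, take $L=\lceil(\log N)^k\rceil$ in both inequalities, and $B=\lfloor\sqrt N\rfloor$ in (17). ∎

## 5 CONSTRUCTION OF LANDSCAPES WITH PRESCRIBED RATES

Our systems repeat a search many times. The schedule cannot observe whether the search has succeeded, so every repetition must also protect the probability mass that succeeded earlier. The rate is determined by the cost of this protection.

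In describing a move $a$, we list the transitions of $F_a$. States not mentioned are fixed, and exponents not mentioned equal one. When we construct a word, $x=1$ unless stated otherwise.

**Definition 5.1.** A *trial* consists of disjoint finite sets $\mathcal S$ and $\mathcal H$, and moves preserving each of them. We are also given a law $\mu_0$ on $\mathcal S$ with entries in $\{0,\tfrac12,1\}$, a set $\mathcal S^+\subseteq\mathcal S$, and states $u,g\in\mathcal H$. For a word $w$, define

$$\sigma_p(w):=P(\text{end in }\mathcal S^+\mid\text{start with }\mu_0),\qquad \xi_p(w):=P(\text{do not end at }g\mid\text{start at }u).$$

The *repeated system* has three more states $s^\circ,u^\circ,\bot$, and two more plain moves:

- *open*: $s^\circ\to\mu_0$ and $u^\circ\to u$;
- *close*: $\mathcal S^+\cup\{g\}\to u^\circ$, $\ \mathcal S\setminus\mathcal S^+\to s^\circ$, and $\mathcal H\setminus\{g\}\to\bot$.

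Its initial law is uniform on $\{s^\circ,u^\circ\}$, and its goal is $g$.

**Lemma 5.2.** *(Repeated trials.)*

*(i) Suppose that a word of length at most $B$ in the repeated system has $e_1\le\frac12e^{-K}$, where $K>0$. Then there are $R\le B$ trial words $w_i$, of total length at most $B$, such that*

$$\xi_1(w_i)\le e^{-K}\ \text{ for every } i,\qquad \prod_{i=1}^R\big(1-\sigma_1(w_i)\big)\le e^{-K}. \tag{18}$$

*This remains true if the trial factors are arbitrary stochastic matrices that preserve $\mathcal S$ and $\mathcal H$ and fix the other states.*

*(ii) For any trial word $w$ and positive integers $R,L$, the repeated system has a word of length at most $(R+1)(|w|+2L)$ with*

$$e_p\le(1-\sigma_p(w))^R+(R+1)\big(\xi_p(w)+2(1-p/2)^L\big).$$

**Proof:** (i) The error is affine in each factor. We may therefore replace every open or close factor by either $I$ or its matrix $F_a$, without increasing the error. Delete the factors that act trivially on the current law. What remains is a sequence of rounds (open, $w_i$, close), $1\le i\le R$, possibly followed by an unfinished round.

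A chain starting at $u^\circ$ begins each round at $u^\circ$ or $\bot$. It therefore ends at $\bot$ with probability at least $\xi_1(w_i)$, for each $i$. A chain starting at $s^\circ$ is back there after $R$ rounds with probability $\prod_i(1-\sigma_1(w_i))$, and cannot then reach $g$. Each initial state has probability $1/2$, which gives (18).

(ii) Use the word $(\text{open}^L\,w\,\text{close}^L)^R\,\text{open}^L\,w$. If opening and closing are exact, failure requires that all $R$ searches fail, or that one of at most $R+1$ passages through $\mathcal H$ misses $g$. Both moves are idempotent. By (14), each of their $2R+1$ blocks adds at most $(1-p/2)^L$ to the error. ∎

If every $\sigma_1(w_i)\le1/2$, then (18) and the inequality $1-\sigma\ge e^{-2\sigma}$ give

$$K\le2\sum_i\sigma_1(w_i). \tag{19}$$

In the first construction, protecting earlier successes also damages the current search.

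**Lemma 5.3.** *(A continuum of gains.) For every real $h>1$, there is a system with gain $B^{(h-1)/(2h-1)}$.*

**Proof:** Let $\mathcal S=\{s,f\}$, with $\mu_0$ uniform and $\mathcal S^+=\{s\}$. Let $\mathcal H=\{u,g\}$. The only trial move sends $u\to g$ with exponent $1$, and $s\to f$ with exponent $h$. For a trial word with parameters $x_1,\dots,x_m$,

$$\xi_p=\prod_j\Big(1-\frac{px_j}2\Big),\qquad \sigma_p=\frac12\prod_j\Big(1-\frac{px_j^h}2\Big).$$

Put $b:=h/(h-1)$. We show that the repeated system has gain $B^{1/(1+b)}$, which is the stated power.

Suppose that $\xi_1\le e^{-K}$. Since $1-x/2\ge e^{-x}$ on $[0,1]$, we have $\sum_jx_j\ge K$. Hölder's inequality gives $y:=\sum_jx_j^h\ge K^h/m^{h-1}$. Hence

$$\sigma_1\le e^{-y/2}\le Cy^{-1/(h-1)}\le CmK^{-b}.$$

Apply this to the words of Lemma 5.2(i). By (19), $K\le CBK^{-b}$. Thus $G_1(B)\le CB^{1/(1+b)}$.

Conversely, for an integer $K$, take $m=\lceil K^b\rceil$ parameters equal to $x=K^{-1/(h-1)}$. Then $mx\ge K$ and $mx^h\le2$. Therefore $\xi_p\le e^{-pK/2}$ and $\sigma_p\ge e^{-2}/2$. Lemma 5.2(ii), with $R=L=K$, gives a word of length $O(K^{1+b})$ whose error is at most $e^{-cK}$ for large $K$. ∎

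**Lemma 5.4.** *(Raising the gain.) If some system has gain $B^\gamma$, where $0\le\gamma<1$, then some system has gain $B^{1/(2-\gamma)}$.*

**Proof:** Use the given system as $\mathcal S$, with its initial law as $\mu_0$ and its goal as the only element of $\mathcal S^+$. Let $\mathcal H=\{u,g\}$, and add a separate plain move $u\to g$. Form the repeated system.

Since $\xi_1(w_i)\ge2^{-|w_i|}$, every word in (18) has $|w_i|\ge K$. The assumed gain then gives

$$-\log\big(1-\sigma_1(w_i)\big)\le C|w_i|^\gamma\le C|w_i|K^{\gamma-1}.$$

Summing over $i$ yields $K^{2-\gamma}\le CB$.

Conversely, take a word of the given system with length at most $K$ and error at most $\exp(-cK^\gamma)$. Append $K$ copies of the new move, so that $\xi_p=(1-p/2)^K$. Lemma 5.2(ii), with $R=\lceil K^{1-\gamma}\rceil$ and $L=K$, gives length $O(K^{2-\gamma})$ and error at most $e^{-cK}$ for large $K$. ∎

**Lemma 5.5.** *(Polylogarithmic gains.) For each integer $k\ge2$, there is a system with gain $(\log B)^k$.*

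**Proof:** Put $j:=k-1$. Take

$$\mathcal H=\{u_0,\dots,u_{j+1},u_*,g\},\qquad \mathcal S=\{s_0,s_1,s_*,f\}.$$

Let $u=u_0$, let $\mu_0$ be uniform on $\{s_0,f\}$, and let $\mathcal S^+=\mathcal S\setminus\{f\}$. There are three plain trial moves:

- *advance*: $u_i\to u_{i+1}$ for $0\le i\le j$, and $s_0\to s_1$;
- *test*: $u_j\to g$, $\ u_i\to u_*$ for $i\ne j$, $\ s_0\to f$, and $s_1\to s_*$;
- *rewind*: $u_*\to u_0$ and $s_*\to s_0$.

Consider a word of the repeated system with length at most $B$ and $e_1\le\frac12e^{-K}$, where $K\ge2$. Without increasing the error, replace each test or rewind by $I$ or its matrix $F_a$. Likewise, replace each advance by $I$ or $(I+F_{\rm advance})/2$, the endpoints of its range in (13). Now apply Lemma 5.2(i).

After trivial factors are deleted, each trial word consists of blocks (advance$^{l}$, test, rewind). The final block may be incomplete, and matters only if it contains a test. If the tested blocks have $l_1,l_2,\dots$ advances, then

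$$\xi=\prod_i\Big(1-\binom{l_i}{j}2^{-l_i}\Big),\qquad \sigma=\frac12\prod_i\big(1-2^{-l_i}\big).$$

Each binomial probability here is at most $1/2$. Hence $\xi\le e^{-K}$ implies $\sum_i\binom{l_i}j2^{-l_i}\ge K/2$.

There are at most $B$ terms, and $\binom lj2^{-l}\le Ce^{-l/2}$. For large $B$, the terms with $l_i>4\log B$ therefore contribute at most one. It follows that

$$\sigma\le\exp\Big(-\sum_i2^{-l_i}\Big)\le\exp\Big(-\frac{K/2-1}{(4\log B)^j}\Big).$$

By (19), some trial has $\sigma\ge1/B$. Thus $K\le C(\log B)^k$.

For the converse, fix $p$ and a large integer $l$, and put $\kappa:=(1-p/2)^l$. Suppose first that testing and rewinding are exact. A block with $l$ advances sends $s_0$ to $f$ with probability $\kappa$. It sends $u_0$ to $g$ with probability

$$\binom lj(p/2)^j(1-p/2)^{l-j}\ge c\,l^j\kappa.$$

Using $\lceil l/\kappa\rceil\le e^{Cl}$ blocks gives

$$\xi_p\le e^{-cl^k},\qquad\sigma_p\ge e^{-Cl}. \tag{20}$$

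Test and rewind are idempotent. Implement each by $l^k$ repetitions. By (14), this changes the two probabilities by at most $2e^{Cl}(1-p/2)^{l^k}$. Since $k\ge2$, (20) persists with different constants.

Finally, apply Lemma 5.2(ii) with $L=l^k$ and $R=\lceil l^k/\sigma_p\rceil$. The resulting word has length at most $e^{Cl}$ and error at most $e^{-cl^k}$. ∎

**Theorem 5.6.** *(The attainable exponents.) Consider finite connected landscapes with symmetric neighborhoods and $d^*>0$.*

*(i) For real $\alpha>0$, there is a landscape with $\delta(N)=\exp(-\Theta(N^\alpha))$ if and only if $\alpha\le1/2$.*

*(ii) For each integer $k\ge2$, there is a landscape with $\delta(N)=\exp(-\Theta((\log N)^k))$.*

*In both parts, the landscape can be chosen with a symmetric proposal matrix, a unique minimizer, and $d^*=4$. All $\alpha\in(0,1/3)$ occur with one graph and one proposal matrix, by varying only the common cost of two states.*

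**Proof:** Necessity in (i) is Theorem 2.6.

A two-state system with uniform initial law and no moves has gain $B^0$. Together with Lemma 5.3, this gives every gain $B^\gamma$ with $0\le\gamma<1/2$. Equivalently, it gives every value of $1/(1-\gamma)$ in $[1,2)$.

The map $\gamma\mapsto1/(2-\gamma)$ of Lemma 5.4 increases $1/(1-\gamma)$ by exactly one. Iterating it gives every $\gamma\in[0,1)$. The two-state system with uniform initial law and the plain move $u\to g$ has gain $B$.

Theorem 4.3 now yields every $\alpha=\gamma/(1+\gamma)$ in $(0,1/2]$. With Lemma 5.5, it also yields (ii). The additional properties hold for every landscape of Section 4.

For the system of Lemma 5.3,

$$\alpha=\frac{h-1}{3h-2},$$

which ranges over $(0,1/3)$ as $h$ ranges over $(1,\infty)$. The parameter $h$ enters the landscape only through the two peaks belonging to the state $s$ and the trial move. ∎

**Remark 5.7.** *(Vanishing temperature.)* The rates in Lemma 3.2 and Theorem 5.6 survive, with different constants, under any fixed cap $\epsilon(t)\le\bar\epsilon$ with $0<\bar\epsilon\le1$. In Lemma 3.2, the pulse size was arbitrary. In Lemma 4.2(ii), use the pulses $\bar\epsilon,\bar\epsilon,\bar\epsilon x$ for a plain move. Use $\bar\epsilon^2,\bar\epsilon,x$ for the move of Lemma 5.3, which our constructions need only with $x\to0$. By (15), both choices give $A_{a,p}(x)$ with $p=2\bar\epsilon^5\Delta^{-m-2}$.

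On any of these landscapes, let $f(N)=o(\Lambda(N))$. Concatenate the capped schedules over dyadic time intervals, lower the cap slowly enough, and replace zeros by sufficiently small positive numbers. This gives one positive schedule with $\epsilon(t)\to0$ whose failure probability is at most $e^{-f(N)}$ at all large times $N=2^i$. Among the assumptions A1–A3 of [1], only almost monotonicity has been given up.

**Remark 5.8.** *(Scope.)* Theorem 5.6 determines exactly which powers of $N$ occur as the order of $\Lambda(N)$. It does not assert that $\log\Lambda(N)/\log N$ converges on every landscape, and it does not list all rates that are not powers.
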